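\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\expit}{expit}

\title{Variances decouple in annealed variational inference:\\
A short proof for Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Annealing is a common remedy for mode collapse in variational inference. Its analysis for Gaussian mixtures by Fogliani, Loureiro and Gabri\'e rests on a decoupling theorem: in dimension $d$, the normalized gradient of the loss with respect to the width of a component depends only on that width, its weight and the temperature, up to a uniform error $O(d^{-1/2})$. We give a short proof of this theorem. The error is the covariance of a chi-square variable with a term whose second moment is bounded independently of $d$, so the Cauchy--Schwarz inequality gives the rate at once. The components are never compared with each other. The resulting bound is explicit and needs no upper bound on the variances. We also recover the $O(1/d)$ limit of the loss, and derive the equations for the means in a few lines.
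\end{abstract}

\section{Introduction}

Variational inference (VI) approximates a target distribution $\pi$ by a tractable distribution $q$, chosen to minimize the reverse Kullback--Leibler divergence
\begin{align}
    \mathcal D_{\rm KL}(q\,\|\,\pi)=\E_q[\log q-\log\pi].
\end{align}
When $\pi$ has several modes, gradient descent on this objective often misses some of them. Annealing counters this \emph{mode collapse} by training against $\pi^\beta$ while the inverse temperature $\beta$ is raised gradually to $1$.

\citet{fogliani2026} study this procedure when $\pi$ and $q$ are mixtures of two isotropic Gaussians. Their main theorem (Proposition~1 there, made precise by Propositions~2 and~3) says that in high dimension each variance of $q$ obeys a closed equation driven by the temperature. The theorem is delicate because it is uniform in the parameters. Changing one variance by an amount of order $d^{-1/2}$ can take the two components from indistinguishable to almost disjoint, and the original proof follows their overlap through this transition.

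We show that no information about the overlap is needed. Our \textbf{main contributions} are:
\begin{itemize}
    \item We prove the decoupling theorem, with the same rate and uniformity, from the Cauchy--Schwarz inequality and the bound $x\log^2x\le1$ on $(0,1]$. The error for component $c$ is at most $\sqrt{2/d}\,\big((\beta\sigma_c)^{-1}+R\big)$, where $\sigma_c$ is its standard deviation and $R$ is the norm of the target means (Proposition~\ref{prop:derivative}).
    \item With the same decomposition, we recover the limit of the loss (Proposition~\ref{prop:loss}) and the three-dimensional system for the means (Proposition~\ref{prop:means}).
\end{itemize}
The proofs are self-contained. Propositions~\ref{prop:informal}--\ref{prop:derivative} are numbered as in \citet{fogliani2026}.

\paragraph{Related works.}
The bimodal model and its summary statistics come from \citet{soletskyi2024}, who treat fixed variances. \citet{fogliani2026} add annealing and trainable variances, using the gradient scheme of \citet{talamon2025}. Theirs is the only earlier proof of the decoupling theorem that we know, and we keep their splitting of $\log\pi$ into a quadratic part and a Lipschitz part.

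It is classical that the entropy of a mixture exceeds the average entropy of its components by at most the entropy of the weights; see \citet{kolchinsky2017}. This controls the loss but says nothing about its derivatives. \citet{furuya2022} do estimate derivatives of the entropy of Gaussian mixtures. Their bounds become small when the means are far apart relative to the widths, which is not assumed here.

The tools we use are known. Differentiating the density under the integral gives the score-function gradient \citep{williams1992,ranganath2014}. That the components of a variational mixture interact only through their log-responsibilities is the basis of the algorithms of \citet{arenz2020,arenz2023}. Applying Cauchy--Schwarz to a score is the Cram\'er--Rao argument. \citet{karbowski2023} uses it to bound rates of change of divergences and mutual information. In a closely related spirit, \citet{liu2022} prove a Lipschitz bound for conditional entropy whose constant does not depend on the size of the conditioning system. Finally, the boundedness of $x\log^2x$ is a standard way to control the variance of an information density \citep[see, e.g.,][]{han2003}. Our contribution is to observe that these tools together give the decoupling theorem directly.

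\section{Setup}

The target and the student are the following densities on $\mathbb R^d$:
\begin{align}
\begin{aligned}
    \pi&=w_*\,\N(\mu_*,I_d)+(1-w_*)\,\N(-\mu_*,I_d),\\
    q&=w_1\varphi_1+w_2\varphi_2,\qquad \varphi_c=\N(\mu_c,\sigma_c^2I_d).
\end{aligned}
\end{align}
The weights $w_*,w_1\in[0,1]$ and $w_2=1-w_1$ are fixed. The vectors $\mu_*,\mu_1,\mu_2$ have a common norm $R>0$ that does not depend on $d$, and their relative positions are recorded by the overlaps
\begin{align}
    m_1=\frac{\mu_1\cdot\mu_*}{R^2},\qquad m_2=\frac{\mu_2\cdot\mu_*}{R^2},\qquad s=\frac{\mu_1\cdot\mu_2}{R^2}.
\end{align}
With $Z_\beta=\int\pi^\beta$, the loss at inverse temperature $\beta>0$ is
\begin{align}\label{eq:loss}
    \Loss=\beta^{-1}\mathcal D_{\rm KL}\big(q\,\|\,\pi^\beta/Z_\beta\big)
    =\E_q[V]+\beta^{-1}\log Z_\beta,
    \qquad V=\beta^{-1}\log q-\log\pi .
\end{align}
For a given schedule $\beta(t)$, training follows the gradient flow
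\begin{align}\label{eq:flow}
    \dot\mu_c=-\Big(I_d-\frac{\mu_c\mu_c^\top}{R^2}\Big)\nabla_{\mu_c}\Loss,
    \qquad
    \dot\sigma_c=-\frac1d\,\frac{\partial\Loss}{\partial\sigma_c},
    \qquad c\in\{1,2\}.
\end{align}

\section{Analysis of the gradient flow}

This section states the results and explains the argument. Precise statements and complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Decoupling of the variances}

\begin{proposition}[informal; \citealp{fogliani2026}]\label{prop:informal}
For large $d$, the force on $\sigma_c$ involves neither the means nor the other variance:
\begin{align}\label{eq:informal}
    \frac1d\,\frac{\partial\Loss}{\partial\sigma_c}
    =w_c\Big(\sigma_c-\frac1{\beta\sigma_c}\Big)+O(d^{-1/2}).
\end{align}
\end{proposition}

To see why, let $p_c=w_c\varphi_c/q$ be the responsibility of component $c$, so that $\log q=\log(w_c\varphi_c)-\log p_c$. The other component enters $\partial\Loss/\partial\sigma_c$ only through the covariance, under $\varphi_c$, of $\log p_c$ with the score $\partial_{\sigma_c}\log\varphi_c$. The score has standard deviation $\sqrt{2d}/\sigma_c$. On the other hand, a component seldom produces a sample for which its own responsibility is small:
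\begin{align}
    w_c\,\E_{\varphi_c}[\log^2p_c]=\E_q[p_c\log^2p_c]\le1 .
\end{align}
The interaction is therefore $O(\sqrt d)$ whatever the other component is, and it becomes $O(d^{-1/2})$ after division by $d$.

\paragraph{Comparison with the original proof.}
\citet[Appendix~C.1]{fogliani2026} differentiate along the sample $\mu_1+\sigma_1\xi$, with $\xi$ standard Gaussian. This brings in $\nabla\log q$ and produces two interaction terms. One involves $\mu_1-\mu_2$. The other is proportional to $(\sigma_1^{-1}-\sigma_1\sigma_2^{-2})\,\E[p_2\|\xi\|^2]$, for which the obvious bound is of order $d$. To control it, they bound $\E[p_2]$ by the overlap $\int\sqrt{\varphi_1\varphi_2}$ and evaluate this integral. They then deduce exponential decay in $d(\sigma_1-\sigma_2)^2$, apply Cauchy--Schwarz, and maximize the result over the gap $|\sigma_1-\sigma_2|$.

In our proof neither term arises, and only the Cauchy--Schwarz step remains. That step also handles the cross-entropy. The factor $\sigma_{\max}^2/\sigma_{\min}^3$ in their bound is replaced by $1/\sigma_c$.

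\subsection{Summary statistics and mode collapse}

Take $w_1=w_2=1/2$ and equal initial variances. In the limiting equation given by \eqref{eq:flow} and \eqref{eq:informal}, the two variances share a value $\sigma^2(t)$, which solves the linear equation $\frac{\rm d}{{\rm d}t}\sigma^2=\beta^{-1}-\sigma^2$. When the means evolve with such a common variance, their overlaps satisfy
\begin{align}\label{eq:ode}
\begin{aligned}
    \dot m_1&=-\frac{m_2-m_1s}{\beta\sigma^2}f(s,\sigma)-w_1(1-m_1^2)\,g(m_1,\sigma),\\
    \dot m_2&=-\frac{m_1-m_2s}{\beta\sigma^2}f(s,\sigma)-w_2(1-m_2^2)\,g(m_2,\sigma),\\
    \dot s&=-\frac{2(1-s^2)}{\beta\sigma^2}f(s,\sigma)-w_1(m_2-m_1s)\,g(m_1,\sigma)-w_2(m_1-m_2s)\,g(m_2,\sigma).
\end{aligned}
\end{align}
This is the system of \citet{fogliani2026}. Appendix~\ref{app:means} defines $f$ and $g$ and gives a short derivation, in which the repulsion appears as $f=\E_q[p_1p_2]$.

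\citet{fogliani2026} go on to estimate the probability of mode collapse. They linearize \eqref{eq:ode} and assume an abrupt switch from a high-temperature to a low-temperature regime, at a point fitted to simulations. They present this last step as a modelling approximation, and we make no claim to prove it. Our results cover the decoupling theorem and the reduced system from which that estimate starts.

\section{Conclusion}

The decoupling of the variances comes from a difference of scales. The force that a component exerts on its own width is of order $d$. The force exerted by the rest of the mixture is limited by the fluctuations of a chi-square variable, which are of order $\sqrt d$. Since the argument never examines the rest of the mixture, it applies unchanged to students with more components. It may thus be a convenient starting point for studying annealing in overparameterized mixtures.

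\appendix

\section{The loss and its gradient in high dimensions}
\label{app:proofs}

Let $\xi\sim\N(0,I_d)$ and $Y_c=\mu_c+\sigma_c\xi$, so that $Y_c$ has density $\varphi_c$. A student component of zero weight contributes nothing to the loss or to the limits below, and we discard it. The definition $p_c=w_c\varphi_c/q\in(0,1]$ gives
\begin{align}\label{eq:student}
    \log q=\log(w_c\varphi_c)-\log p_c,
    \qquad
    w_c\,\E[F(Y_c)]=\E_q[p_cF]
\end{align}
for every nonnegative or $\varphi_c$-integrable $F$. For the target, set $h(y)=\log\big(w_*e^{\mu_*\cdot y}+(1-w_*)e^{-\mu_*\cdot y}\big)$. Then $h(0)=0$ and
\begin{align}\label{eq:target}
    \log\pi(y)=-\tfrac12\|y\|^2+h(y)+\text{const},
    \qquad
    |h(y+z)-h(y)|\le|\mu_*\cdot z| .
\end{align}
The inequality holds because a shift by $z$ multiplies the two exponentials in $h$ by $e^{\pm\mu_*\cdot z}$.

\subsection{Dependence on the variances}
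\label{app:variances}

We treat the loss first and its derivative second. The two proofs are independent, and the decoupling theorem is Proposition~\ref{prop:derivative}.

\begin{proposition}\label{prop:loss}
The loss depends on $\mu_*,\mu_1,\mu_2$ only through $(m_1,m_2,s)$. For all $d\ge1$ and all $\sigma_1,\sigma_2,\beta>0$,
\begin{align}
    \left|\frac{\Loss}{d}-\sum_{c}w_c\left[\frac{\sigma_c^2}{2}-\frac{\log(e\beta\sigma_c^2)}{2\beta}\right]\right|
    \le\frac1d\left(\frac2\beta+2R^2+R\max_c\sigma_c\right).
\end{align}
In particular, the error is $O(1/d)$ uniformly over all overlaps and over $\sigma_1,\sigma_2,\beta$ in compact subsets of $(0,\infty)$.
\end{proposition}

\begin{proof}
The overlaps determine the Gram matrix of $(\mu_*,\mu_1,\mu_2)$. They therefore determine these vectors up to an orthogonal map, and such a map preserves $\Loss$. Multiplying $\pi$ by a constant also preserves $\Loss$, so we may take the constant in \eqref{eq:target} to be zero.

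\medskip\noindent\textbf{Entropy.} By \eqref{eq:student},
\[
    \E_q[\log q]=-\frac d2\sum_cw_c\log(2\pi e\sigma_c^2)+\sum_c\big(w_c\log w_c-\E_q[p_c\log p_c]\big).
\]
Since $-1/e\le x\log x\le0$ on $(0,1]$, the second sum has absolute value at most $1$.

\medskip\noindent\textbf{Cross-entropy.} By \eqref{eq:target},
\[
    -\E_q[\log\pi]=\frac d2\sum_cw_c\sigma_c^2+\frac{R^2}2-\sum_cw_c\,\E[h(Y_c)],
    \qquad
    \E|h(Y_c)|\le R^2+R\sigma_c .
\]

\noindent\textbf{Normalization.} Again by \eqref{eq:target},
\[
    \log Z_\beta=\frac d2\log\frac{2\pi}{\beta}+\log\E\big[e^{\beta h(\xi/\sqrt\beta)}\big].
\]
The exponent has absolute value at most $\sqrt\beta\,|\mu_*\cdot\xi|$. The last logarithm is thus at least $-\sqrt\beta R$ by Jensen's inequality, and at most $\log2+\beta R^2/2$ because $e^{|x|}\le e^x+e^{-x}$. Its absolute value is at most $1+\beta R^2/2$.

\medskip
Substituting the three estimates into \eqref{eq:loss} proves the bound.
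\end{proof}

\begin{proposition}\label{prop:derivative}
For all $d\ge1$, all $\sigma_1,\sigma_2,\beta>0$, all overlaps and $c\in\{1,2\}$,
\begin{align}\label{eq:main}
    \left|\frac1d\,\frac{\partial\Loss}{\partial\sigma_c}-w_c\Big(\sigma_c-\frac1{\beta\sigma_c}\Big)\right|
    \le\sqrt{\frac2d}\left(\frac1{\beta\sigma_c}+R\right).
\end{align}
In particular, the error is $O(d^{-1/2})$ uniformly over all parameters with $\sigma_c\ge\sigma_{\min}>0$ and $\beta\ge\beta_{\min}>0$.
\end{proposition}

\begin{proof}
Let $T=\|\xi\|^2-d$, so that $\E[T]=0$, $\E[T\xi]=0$ and $\E[T^2]=2d$. The score $\partial_{\sigma_c}\log\varphi_c(y)=\|y-\mu_c\|^2/\sigma_c^3-d/\sigma_c$ equals $T/\sigma_c$ at $y=Y_c$. Differentiating \eqref{eq:loss} therefore gives
\begin{align}\label{eq:score}
    \frac{\partial\Loss}{\partial\sigma_c}
    =\int w_c\,(\partial_{\sigma_c}\varphi_c)\,(V+\beta^{-1})
    =\frac{w_c}{\sigma_c}\,\E[T\,V(Y_c)].
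\end{align}
Differentiation under the integral is allowed because, locally uniformly in the parameters, $V$ and the score are $O(1+\|y\|^2)$ and $\varphi_c$ has Gaussian tails.

\medskip\noindent\textbf{Leading term.} Put $A=\log p_c(Y_c)$ and $B=h(Y_c)-h(\mu_c)$. By \eqref{eq:student} and \eqref{eq:target},
\[
    V(Y_c)=\text{const}+\sigma_c\,\mu_c\cdot\xi+\tfrac12\big(\sigma_c^2-\beta^{-1}\big)T-\big(\beta^{-1}A+B\big),
\]
where the constant does not depend on $\xi$. The first two terms are orthogonal to $T$, so \eqref{eq:score} becomes
\begin{align}\label{eq:exact}
    \frac1d\,\frac{\partial\Loss}{\partial\sigma_c}-w_c\Big(\sigma_c-\frac1{\beta\sigma_c}\Big)
    =-\frac{w_c}{d\,\sigma_c}\,\E\big[T\,(\beta^{-1}A+B)\big].
\end{align}

\noindent\textbf{Remainder.} The maximum of $x\log^2x$ on $(0,1]$ is $4/e^2<1$. Hence \eqref{eq:student} and \eqref{eq:target} give
\begin{align}\label{eq:moments}
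    w_c\,\E[A^2]=\E_q[p_c\log^2p_c]\le1,
    \qquad
    \E[B^2]\le\sigma_c^2\,\E[(\mu_*\cdot\xi)^2]=\sigma_c^2R^2 .
\end{align}
By Cauchy--Schwarz and $w_c\le1$, the right side of \eqref{eq:exact} has absolute value at most $\frac{\sqrt{2d}}{d\,\sigma_c}(\beta^{-1}+\sigma_cR)$. This is \eqref{eq:main}.
\end{proof}

\begin{remark}
The proof uses neither the number of student components nor the norms of their means. So \eqref{eq:main} holds, with the same constant, when $q$ is any finite mixture of isotropic Gaussians.
\end{remark}

\begin{remark}
The faster rates in special cases noted by \citet[Remark~1]{fogliani2026} also follow from \eqref{eq:exact}. Suppose $F$ depends only on $\zeta=u\cdot\xi$ for a unit vector $u$. Then $\E[TF]=\E[(\zeta^2-1)F]$, because the rest of $T$ is centered and independent of $\zeta$. For such a term, $\sqrt{2d}$ improves to $\sqrt2$ in the last step of the proof.

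This always applies to $B$, whose contribution is thus at most $\sqrt2R/d$. When $\sigma_1=\sigma_2$ it applies to $A$ too, since $\log(\varphi_1/\varphi_2)$ is then affine, and the whole error is $O(1/d)$.

For distinct variances, use $x\log^2x\le5\sqrt{x(1-x)}$, which follows from $e^t-1\ge t^4/24$ with $x=e^{-t}$. The first bound in \eqref{eq:moments} becomes
\[
    w_c\,\E[A^2]\le5\sqrt{w_1w_2}\int\sqrt{\varphi_1\varphi_2}
    \le\frac52\left(\frac{2\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}\right)^{d/2},
\]
by completing the square in the Gaussian integral. The contribution of $A$ is therefore exponentially small in $d$ when $\sigma_1/\sigma_2$ stays away from $1$. This refinement is the only place where the overlap integral of the original proof appears.
\end{remark}

\subsection{Dependence on the means}
\label{app:means}

Assume now that $\sigma_1=\sigma_2=\sigma$ and $w_*,w_1\in(0,1)$. Let $\zeta\sim\N(0,1)$, $\epsilon=\frac1{2R^2}\log\frac{w_*}{1-w_*}$ and $\expit(x)=(1+e^{-x})^{-1}$. Define
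\begin{align}
\begin{aligned}
    f(s,\sigma)&=w_1\,\E\left[\expit\Big(\frac R\sigma\sqrt{2(1-s)}\,\zeta-\frac{R^2}{\sigma^2}(1-s)+\log\frac{w_2}{w_1}\Big)\right],\\
    g(m,\sigma)&=-\E\big[\tanh\big(R^2(m+\epsilon)+\sigma R\zeta\big)\big].
\end{aligned}
\end{align}
At $Y_1$, the ratio $\log(\varphi_2/\varphi_1)$ equals $\xi\cdot(\mu_2-\mu_1)/\sigma-\|\mu_2-\mu_1\|^2/(2\sigma^2)$, and $\|\mu_2-\mu_1\|^2=2R^2(1-s)$. Hence
\[
    f=w_1\,\E[p_2(Y_1)]=\E_q[p_1p_2],
\]
which is symmetric in the two components. Since $p_1p_2=p_1p_2^2+p_2p_1^2$, we also have $f=w_1\E[p_2(Y_1)^2]+w_2\E[p_1(Y_2)^2]$, the form used by \citet{fogliani2026}. Their $g$ agrees with ours because $1-2\expit(2x)=-\tanh x$.

\begin{proposition}\label{prop:means}
If the means follow \eqref{eq:flow} with a common standard deviation $\sigma(t)$, then $(m_1,m_2,s)$ solves \eqref{eq:ode}.
\end{proposition}

\begin{proof}
Differentiate under the integral as in \eqref{eq:score}. Since $\nabla_{\mu_1}\varphi_1=-\nabla_y\varphi_1$, integration by parts gives $\nabla_{\mu_1}\Loss=w_1\E[\nabla V(Y_1)]$, where
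\[
    \nabla V(y)=\frac{\mu_1-y+p_2(y)(\mu_2-\mu_1)}{\beta\sigma^2}+y-\mu_*\tanh(\mu_*\cdot y+R^2\epsilon).
\]
Taking the expectation and projecting orthogonally to $\mu_1$, we get
\[
    \dot\mu_1=-\frac{f(s,\sigma)}{\beta\sigma^2}\,(\mu_2-s\mu_1)-w_1\,g(m_1,\sigma)\,(\mu_*-m_1\mu_1).
\]
Exchanging the indices gives $\dot\mu_2$. Inserting both into $\dot m_c=\dot\mu_c\cdot\mu_*/R^2$ and $\dot s=(\dot\mu_1\cdot\mu_2+\dot\mu_2\cdot\mu_1)/R^2$ yields \eqref{eq:ode}.
\end{proof}

\end{document}
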